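# An Arrhenius Law for Idealized Force-Only Training of Diffusion Samplers on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural samplers such as ATLAS learn from their own samples, labeled by forces, and aim to avoid the rare barrier crossings that slow molecular dynamics. Here we prove that the barriers reappear in training. We study the fixed-point iteration with exact regression, an infinite buffer and no importance weights. Take the interpolant and schedule of ATLAS, a partially refreshed buffer, and a fixed Morse potential with several minima. At large inverse temperature $\beta$, training from any positive initial density reaches a mixture of equilibrated basins in $O(\log\beta)$ rounds. The basin weights then stay frozen for $e^{\beta(H-o(1))}$ rounds, where $H$ is the smallest barrier. In an asymmetric double well, they relax no faster than under Langevin dynamics with the same total noise, even in the leading prefactor. This rate is attained up to a constant when the upper well holds a sufficiently small fixed weight. For arbitrary smooth potentials in any dimension, we bound the integrated relaxation time of the linearized iteration from below by that of Langevin dynamics, for every schedule. For a time-reversed heat flow, we compare the two spectra in both directions.

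## Introduction

The equilibrium properties of a glass depend on the shapes of its metastable basins and on their relative weights. Local dynamics finds the shapes quickly. It corrects the weights only by crossing barriers, at rates that are exponentially small in the inverse temperature.

Diffusion samplers appear to offer a way around this, because their trajectories pass through a smoothed landscape. They can also be trained without equilibrium data, by repeatedly generating configurations, labeling them with forces and refitting [1–3]. Cheng et al. [4] bring this approach to amorphous materials with ATLAS, using a torus version of the target score identity [5]. They show that only the Boltzmann law is self-consistent at all intermediate times. They do not estimate how many rounds are needed to approach it. Yet this number decides whether the barrier-crossing cost has been removed or only moved into training.

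There are reasons to expect trouble. Scores are nearly blind to the weights of separated modes [6, 7], and the statistical efficiency of score matching is governed by isoperimetry [8]. Cheng et al. note this blindness and add importance weights in some experiments. On discrete spaces, convergence results exist for a tempered fixed-point iteration under idealized conditions [9]. However, blindness only identifies approximate fixed points. It does not say whether training reaches them or remains near them. Samples can pass between basins in every round, and an error in a basin's shape feeds back into the weights.

In this work, we control that feedback for the idealized force-only iteration. An exact identity expresses one round through the Langevin generator. For the ATLAS schedule on Morse landscapes at low temperature, we prove freezing from every positive initial density (Theorem 1) and a Kramers-type rate law in asymmetric double wells (Theorem 2). For general smooth potentials, we compare the linearized iteration with Langevin dynamics (Theorem 3). To our knowledge, these are the first Arrhenius bounds for the training of a fixed-point diffusion sampler.

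## Results

### Overview of force-only training

Let $U$ be smooth on $\mathbb T^D=(\mathbb R/\mathbb Z)^D$, and let $\pi\propto e^{-\beta U}$. The Langevin generator and its adjoint are
$$L=\Delta-\beta\nabla U\cdot\nabla,\qquad L^*q=\nabla\cdot(\nabla q+\beta q\nabla U).$$
Write $\lambda_1\le\lambda_2\le\cdots$ for the nonzero eigenvalues of $-L$. An unmarked norm $\|\cdot\|$ is the $L^1$ norm.

For a buffer density $q$, the interpolant of [4] can be written
$$x_t=x_1-(1-\alpha(t))u+\gamma(t)z \pmod 1 .$$
Here $x_1\sim q$, $u$ is uniform on $\square=[-\frac12,\frac12)^D$, and $z$ is standard Gaussian, all independent. The function $\alpha$ is nondecreasing from $0$ to $1$, and $\gamma(0)=\gamma(1)=0$. Both are continuous and piecewise $C^1$. The noise level $\sigma$ is bounded and piecewise continuous. Let $S_tq$ be the density of $x_t$.

Exact regression of both network heads gives the sampler
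$$dX_t=v^q(X_t,t)\,dt+\sigma(t)\,dW_t,\qquad v^q(x,t)=\mathbb E\big[\dot\alpha u-c(t)\beta\nabla U(x_1)\mid x_t=x\big],\tag{1}$$
where $X_0$ is uniform and $c=\sigma^2/2-\gamma\dot\gamma$. Let $\Phi(q)$ be the law of $X_1$. Refreshing a random fraction $\varepsilon$ of the buffer gives
$$q_{n+1}=(1-\varepsilon)q_n+\varepsilon\Phi(q_n).\tag{2}$$

Put $\tau=\int_0^1|c(t)|\,dt$, which we assume positive. The *ATLAS schedule* is the one used in the experiments of [4]: $\gamma\equiv0$, $\sigma>0$ and $\alpha(t)\propto\int_0^t\sigma^2$. For this schedule, Langevin dynamics run for time $\tau$ injects the same total noise as (1). The force-only model of [4] refreshes 20% of its buffer per round.

**Proposition 1 (Round identity).** *Let $Q^q_{t\to1}$ propagate densities under (1). For every schedule and every smooth positive $q$,*
$$\Phi(q)-q=\int_0^1c(t)\,Q^q_{t\to1}S_tL^*q\,dt.\tag{3}$$
*In particular, $\|\Phi(q)-q\|\le\tau\|L^*q\|$.*

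A round therefore takes the instantaneous change that Langevin dynamics would make to the buffer and redistributes it through Markov kernels.

### Training freezes from every initialization

Suppose that $U$ is a Morse function with local minima $z_1,\dots,z_m$, where $m\ge2$. Let $H$ be the largest height such that, for every $i$, the component $\Omega_i$ of $\{U<U(z_i)+H\}$ containing $z_i$ contains no other local minimum. Thus $H$ is the smallest activation barrier, and the basins $\Omega_i$ are disjoint. With $\pi_i=\pi(\cdot\mid\Omega_i)$, define the *shape error*
$$E(q)=\Big\|q-\sum_i q(\Omega_i)\pi_i\Big\|.$$
It vanishes on all mixtures of the $\pi_i$, whatever their weights.

**Theorem 1 (Freezing).** *Fix such a $U$, an ATLAS schedule, $\varepsilon\in(0,1)$ and $0<H'<H$. There are $C_0,\beta_0$ such that, for all $\beta\ge\beta_0$, all positive densities $q_0$ and all $n\ge0$,*
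$$E(q_n)+\|q_{n+1}-q_n\|\le\beta^{C_0}e^{-\varepsilon n/4}E(q_0)+e^{-\beta H'}.\tag{4}$$

After $O(\log\beta)$ rounds the shape error is $o(1)$. Summing (4) shows that the buffer then moves by only $o(1)$ during the next $e^{\beta(H-o(1))}$ rounds. If $E(q_0)\le\beta^{-C_0-1}$, the frozen weights are the initial ones, however wrong they are. This covers a warm start from a simulation.

**Corollary 1.** *In the setting of Theorem 1, let $q_0$ be the law of Langevin dynamics after a fixed positive time, started from any distribution. Then $\sup_{n\le e^{\beta H'}}\|q_n-q_0\|\to0$ as $\beta\to\infty$.*

### A Kramers law for the basin weights

In a double well, we can resolve the remaining motion. There $\lambda_1=e^{-\beta(H+o(1))}$ [10], and the prefactor is described by the Eyring–Kramers formula [11].

**Theorem 2 (Rate law).** *In the setting of Theorem 1, suppose that $m=2$ and $U(z_1)<U(z_2)$. Let $d$ be the sup-norm distance between the minima on the torus, and put $w_n=q_n(\Omega_2)$. Fix a compact interval $I\subset(0,1)$. As $\beta\to\infty$, uniformly over positive $q_0$ and rounds $n\ge2\beta^2$ with $w_n\in I$,*
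$$w_{n+1}-w_n=-\varepsilon\tau\lambda_1w_n\,(a_n+o(1)),\qquad \frac{d-w_n}{1-w_n}\le a_n\le1.\tag{5}$$

The value $a_n=1$ is the decay of the slow Langevin mode over time $\varepsilon\tau$. So training does not gain even a constant factor over Langevin dynamics.

For example, fix $0<w'<w<d$, and start with $w_0=w$ and $E(q_0)\le\beta^{-C_0-1}$. By (4) and (5), the first round $n_*$ with weight at most $w'$ satisfies
$$1-o(1)\le\frac{\varepsilon\tau\lambda_1n_*}{\log(w/w')}\le\frac{1-w}{d-w}+o(1).$$
Hence $n_*=\Theta(1/\lambda_1)$. The exponent in Theorem 1 is sharp for every such double well.

### General potentials in any dimension

A many-particle glass need not be near the low-temperature limit of a fixed Morse function. The next result holds at every $\beta$ and in every dimension. For perturbations $q=\pi(1+h)$ with $h$ smooth and $\int h\pi=0$, the linearization of (2) is
$$J=I-\varepsilon K\mathcal A,\qquad \mathcal A=-L,\qquad Kg=\frac1\pi\int_0^1c(t)\,Q^\pi_{t\to1}S_t(\pi g)\,dt.\tag{6}$$

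We also consider the *diffusion schedule*. On $[0,\frac12]$, $\alpha$ rises to $1$ and $\gamma$ rises to $\sqrt\tau$. On $[\frac12,1]$, $\gamma$ decreases to $0$. Throughout, $\sigma^2=2|\gamma\dot\gamma|$. Then $c=0$ on the first half, and for $q=\pi$ the second half is the usual time reversal of heat flow.

**Theorem 3 (Comparison with Langevin dynamics).** *Let $U$ be smooth and $\varepsilon\in(0,1]$.*

*(i) For every schedule, the operator norms on mean-zero functions satisfy*
$$\sum_{n\ge0}\|J^n\|_{L^2(\pi)}\ge\frac1{\varepsilon\tau\lambda_1}.$$

*(ii) Take the diffusion schedule and put $\Lambda=\max\{\beta\sup_x\|\nabla^2U(x)\|_{\rm op},\,1/(2\tau)\}$. Then $K\mathcal A$ is bounded and self-adjoint for the Dirichlet inner product $\int\nabla g\cdot\nabla h\,\pi$. Its min–max values $\mu_1\le\mu_2\le\cdots$ satisfy*
$$\frac{\lambda_k}{5(\lambda_k+\Lambda)}\le\mu_k\le\min\{\tau\lambda_k,\ 1+\log(1+\tau\Lambda)\}.\tag{7}$$
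*If $\varepsilon\le1/(1+\log(1+\tau\Lambda))$, the norm of $J^n$ for this inner product is $(1-\varepsilon\mu_1)^n$.*

By (i), when Langevin dynamics is slow, linearized training must either be slow or strongly amplify some perturbations. By (ii), for the diffusion schedule, each slow Langevin rate has a corresponding training rate. The dimension enters this comparison only through $\Lambda$.

## Discussion

On Morse landscapes at low temperature, idealized force-only training does two tasks at very different speeds. It learns the basin shapes in logarithmically many rounds. It corrects the basin weights no sooner than the first physical barrier-crossing time. A loss or structural observable that has stopped changing is therefore not evidence that the weights are right.

The results have definite limits. Theorems 1 and 2 fix the dimension and exclude continuous symmetries of $U$. With more than two minima, Theorem 1 uses the smallest barrier, which can be lower than the one controlling $\lambda_1$. Theorem 3 has neither restriction, but concerns the linearization. We do not determine which weights the short transient selects from a cold start.

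The results also do not contradict the experiments of [4]. A finite network shares parameters across particles and temperatures, and the metallic-glass models there use importance weights. Our analysis points to such ingredients as the place to look for an escape from the Arrhenius cost, since in the regimes above the iteration itself provides none.

## Methods

### The round identity and its linearization

Put $p_t=S_tq$. Differentiating the interpolant gives
$$\partial_tp_t=-\nabla\cdot\big(p_t\,\mathbb E[\dot\alpha u\mid x_t]\big)+\gamma\dot\gamma\,\Delta p_t.$$
Also $p_t\,\mathbb E[\nabla U(x_1)\mid x_t]=S_t(q\nabla U)$, and the convolution $S_t$ commutes with derivatives. Therefore
$$\tfrac{\sigma^2}2\Delta p_t-\nabla\cdot(v^qp_t)=\partial_tp_t+c\,S_tL^*q.$$
So the sampler's marginal minus $p_t$ solves the Fokker–Planck equation of (1), with source $cS_tL^*q$ and zero initial value. The drift is smooth in space, and Duhamel's formula gives (3). Markov kernels contract $L^1$, which proves Proposition 1.

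For $q=\pi(1+sh)$ we have $L^*q=s\pi Lh$. As $s\to0$, the drift $v^q$ converges to $v^\pi$ with its spatial derivatives. Dividing (3) by $s$ and testing against smooth functions gives (6).

### The ATLAS schedule as perturbed Langevin dynamics

Use $\alpha$ as time, and label it by $\theta=1-\alpha$, which decreases from $1$ to $0$. Define
$$S_\theta f(x)=\int_\square f(x+\theta u)\,du,$$
$$R_\theta f(x)=\int_\square\big[u-\tau\beta(\nabla U(x+\theta u)-\nabla U(x))\big]f(x+\theta u)\,du.$$
Then (1) becomes
$$dX=v^q\,d\alpha+\sqrt{2\tau}\,dW,\qquad v^q=-\tau\beta\nabla U+r^q,\qquad r^q=\frac{R_\theta q}{S_\theta q}.$$
Define the linear operator $Z^qf=r^qS_\theta f-R_\theta f$. For every positive density $q$, however irregular,
$$|r^q|\le C(1+\beta\theta),\qquad |Z^qf|\le C(1+\beta\theta)S_\theta|f|,\qquad Z^qq=0.\tag{8}$$

### Standard estimates

We use the following published facts.

- If $\beta\nabla^2U\succeq-\Lambda I$, then $\|\nabla e^{tL}g\|_\infty^2\le\Lambda(1-e^{-2\Lambda t})^{-1}\|g\|_\infty^2$ [12, Theorem 4.7.2]. By duality, for vector fields $F$,
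$$\|e^{tL^*}\nabla\cdot F\|\le C(t^{-1/2}+\beta^{1/2})\|F\|.\tag{9}$$
- Brownian motion with bounded drift has a Gaussian upper bound on its time-one density [13]. By scaling, Langevin dynamics has density at most $C\beta^D$ at all times $t\ge\beta^{-2}$.
- For the double well of Theorem 2, $\beta^{-1}\log\lambda_1\to-H$ [10].
- For $a>0$, a probability density $e^{-V}$ on $\mathbb R^D$ has covariance at most $I/a$ if $\nabla^2V\succeq aI$ (Brascamp–Lieb). It has covariance at least $I/a$ if $\nabla^2V\preceq aI$ (Cramér–Rao).

## Supplementary Information

## 1 Proof details

Sections 1.1–1.5 use the setting of Theorem 1, with $\beta$ large. Constants $C$ do not depend on $\beta$, the buffer or the round. For densities, $O(\cdot)$ refers to $L^1$. Fix $H'<H_0<H_1<H_2<H$, and put
$$\delta=e^{-\beta H_0},\qquad \omega=e^{-\beta^{1/20}},\qquad T=\lceil\beta^{1/16}\rceil,\qquad \theta_1=T^2/(\tau\beta).$$
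We call $\theta\le\theta_1$ the *final stage*. On it, $1+\beta\theta\le C\beta^{1/8}$. Write $Q_\theta$ for the propagator of the sampler from $\theta$ to $0$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ below $H_1$ and to $0$ above $H_2$. Let $f_i$ be the probability density proportional to $\mathbf 1_{\Omega_i}\chi(U-U(z_i))\pi$. It is smooth, with compact support in $\Omega_i$. Since $L^*(g\pi)=\pi Lg$, Laplace's method gives
$$\|f_i-\pi_i\|+\|L^*f_i\|\le\beta^Ce^{-\beta H_1}\le\delta.\tag{10}$$

### 1.1 Comparison with the interpolant of a test density

Let $\rho$ solve the Fokker–Planck equation with drift $v^q$, and let $f$ be smooth. The calculation behind (3) shows that $y=\rho-S_\theta f$ solves
$$\partial_\alpha y=\tau\Delta y-\nabla\cdot(v^qy)-\nabla\cdot F+Y,\tag{11}$$
with $F=Z^qf$ and $Y=\tau S_\theta L^*f$. The drift is bounded, so this equation has a unique mild $L^1$ solution.

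**Lemma 1.** *For any sources $F,Y$, the solution of (11) started from zero satisfies*
$$\|y\|\le C\beta\sup\|F\|+\sup\|Y\|.$$
*If it starts within the final stage, $C\beta$ can be replaced by $C\beta^{-3/8}$.*

*Proof.* The contribution of $Y$ is bounded by $L^1$ contraction, so take $Y=0$. Split time into intervals of length at most $\eta\beta^{-2}$. On one interval, start from zero and use Duhamel's formula for the heat semigroup. Since $|v^q|\le C\beta$,
$$\sup\|y\|\le C\sqrt\eta\,\beta^{-1}\big(\beta\sup\|y\|+\sup\|F\|\big).$$
For a small constant $\eta$, this gives $\sup\|y\|\le C\beta^{-1}\sup\|F\|$. Later propagation contracts each contribution, and there are $O(\beta^2)$ of them.

In the final stage, use the Langevin semigroup instead. The time integral of the factor in (9) is at most $C\beta^{-3/8}$. Hence
$$\sup\|y\|\le C\beta^{-3/8}\big(\beta^{1/8}\sup\|y\|+\sup\|F\|\big),$$
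and the first term can be absorbed. ∎

### 1.2 Loss of memory within a basin

The next lemma is of a classical type [14]. We give a proof because we need uniformity in the starting point.

**Lemma 2.** *There are fixed disjoint balls $B_i$ centered at $z_i$ such that Langevin dynamics, run for time $T/\beta$, has the following properties.*

*(a) From any point, it ends in $\bigcup_iB_i$ with probability at least $1-e^{-T/C}$.*

*(b) From $B_i$, it ends in $B_i$ with probability at least $1-e^{-T/C}$.*

*(c) Its laws from any two points of $B_i$ are within $1/4$ in total variation.*

*Proof.* Rescale time so that $dX=-\nabla U\,dt+\sqrt{2/\beta}\,dW$ on $[0,T]$. Let $\nu>0$ be the smallest absolute Hessian eigenvalue at a critical point. Choose $\eta$ so that the closed $2\eta$-balls about critical points are disjoint, and on each the Hessian differs from its central value by at most $\nu/2$. Let $B_i$ have radius $\eta$.

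Let $\mathcal G$ be the event that the noise term oscillates by at most a small constant $\eta_0$ on each interval $[k,k+1]$. Its complement has probability at most $e^{-\beta/C}$. On $\mathcal G$, Gronwall's inequality keeps the path within $C\eta_0$ of the gradient trajectory from $X_k$ during that interval.

Gradient flow contracts near a minimum. For small $\eta_0$, a path on $\mathcal G$ that is in $B_i$ at an integer time is therefore in $B_i$ at all later integer times, and stays in the doubled ball. This proves (b). Two such paths with the same noise are within $Ce^{-\nu T/2}$ at time $T-1$. The gradient estimate behind (9), applied to the last unit of time, gives (c).

For (a), call a unit interval *bad* if the path is at some moment outside all the $\eta$-balls about critical points. On $\mathcal G$, a bad interval starts a fixed distance from the critical set. So $U$ drops across it by at least a constant $b>0$, independent of the sufficiently small $\eta_0$.

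Let $\Psi:\mathbb R\to\mathbb R$ have slope $0$ on neighborhoods of the critical values, of total length $b/2$, and slope $1$ elsewhere. For small $\eta_0$, the sequence $\Psi(U(X_k))$ is nonincreasing on $\mathcal G$. Indeed, either $X_k$ is so close to a critical point that both successive energies lie in one flat interval, or $U$ decreases. On a bad interval the sequence drops by at least $b/2$. The number of bad intervals is thus bounded, and the path spends at least $T/C$ consecutive unit intervals in one ball. If that ball is some $B_i$, the path ends there.

Otherwise the Hessian $M$ at its center has a negative eigenvalue. The difference $y$ of two paths in this ball with the same noise satisfies $\dot y=-M_ty$, where $\|M_t-M\|_{\rm op}\le\nu/2$. The quantity $N=-y\cdot\operatorname{sgn}(M)y$ then obeys
$$\dot N\ge\nu|y|^2\ge\nu N.$$
If $y(0)$ is parallel to an eigenvector with negative eigenvalue, then $|y(t)|^2\ge e^{\nu t}|y(0)|^2$. So, for fixed noise, the starting points that remain in the ball for time $t$ meet each line in that direction in a set of diameter at most $2\eta e^{-\nu t/2}$. Their volume is at most $Ce^{-\nu t/2}$.

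For $k\ge1$, $X_k$ has density at most $C\beta^D$ and is independent of the future noise. A union bound over $k$ and the critical points proves (a). ∎

Now add any measurable drift bounded by $C\beta^{1/8}$ during the final stage. The Girsanov density $G$ relative to Langevin dynamics satisfies
$$\mathbb E\,G^p\le\exp(C_p\beta^{1/4}\theta_1)\to1\qquad\text{for each fixed }p>1.\tag{12}$$
Probabilities therefore change by $o(1)$. By Hölder's inequality, an event of Langevin probability $a$ has probability at most $2a^{1-1/p}$.

**Lemma 3.** *Let $Q$ propagate through the final stage with such an added drift, possibly zero. Let $p_i$ be probability densities with $p_i(B_i^c)\le e^{-\beta/C}$. For each $y\in L^1$ there are numbers $\xi_i$ with*
$$\sum_i|\xi_i|\le\|y\|,\qquad\Big\|Qy-\sum_i\xi_iQp_i\Big\|\le e^{-T/C}\|y\|.$$

*Proof.* The stage consists of $T$ blocks, each of Langevin duration $T/\beta$. By (12), Lemma 2 holds on each block, with a new constant and with $1/2$ in (c). Let $\xi_i$ be the signed mass in $B_i$ after the first block. The remaining absolute mass is at most $e^{-T/C}\|y\|$.

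Couple two paths that are in $B_i$ after the first block, using a maximal coupling on each later block. They fail to meet with probability at most $2^{1-T}+2Te^{-T/C}$. A path started from $p_i$ is in $B_i$ after the first block except with probability $e^{-T/C}$. Integrating gives the claim. ∎

### 1.3 One round of training

Write $w_i=q(\Omega_i)$ and set
$$E_i=\|\mathbf 1_{\Omega_i}q-w_i\pi_i\|,\qquad e_i=E_i/w_i\le2.$$
Let $E_0$ be the mass outside the basins, so that $E=\sum_{i=0}^mE_i$. Tildes denote the same quantities for $\Phi(q)$.

**Lemma 4.** *With $\zeta=\omega E+C\delta$,*
$$\|\Phi(q)-q\|\le C\beta^2(E+\delta),\tag{13}$$
$$\tilde E_i\le C\beta^{-1/4}\tilde w_ie_i+\zeta\quad(1\le i\le m),\qquad\tilde E_0\le\zeta.\tag{14}$$

*Proof.* Put $f=\sum_iw_if_i$, and let $\rho_\theta$ be the sampler's marginal. At $\theta=1$, the difference $\rho_\theta-S_\theta f$ is the constant $E_0$. By (8),
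$$\|Z^qf\|=\|Z^q(f-q)\|\le C\beta(E+\delta).$$
Lemma 1 and (10) give, for every $\theta$,
$$\|\rho_\theta-S_\theta f\|\le C\beta^2(E+\delta).\tag{15}$$
At $\theta=0$ this proves (13).

In the final stage, every box $x+\theta\square$ meeting the support of $f_i$ lies in $\Omega_i$. At such $x$,
$$Z^qf_i=Z^q\big(f_i-\mathbf 1_{\Omega_i}q/w_i\big),$$
and at all other $x$, $Z^qf_i=0$. Thus $\|Z^qf_i\|\le C\beta^{1/8}(e_i+\delta)$. Lemma 1 gives
$$\|Q_\theta S_\theta f_i-f_i\|\le C\beta^{-1/4}e_i+C\delta\qquad(\theta\le\theta_1).\tag{16}$$

Let $g_i=Q_{\theta_1}S_{\theta_1}f_i$. We claim that $g_i(\Omega_i^c)\le\delta$. Construct $\hat f_i$ like $f_i$, with both cutoff heights in $(H_2,H)$. Across a box of side $\theta_1$, $\pi$ varies by a factor $e^{o(\beta)}$. Hence $S_{\theta_1}f_i\le e^{o(\beta)}\hat f_i$. Since $\|e^{tL^*}\hat f_i-\hat f_i\|\le t\|L^*\hat f_i\|$, the Langevin probability of ending outside $\Omega_i$ is at most $e^{-\beta H_1}$. Now (12), with $p$ large, proves the claim.

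Apply Lemma 3 to the difference in (15) at $\theta_1$, with $p_i=S_{\theta_1}f_i$. This gives
$$\Phi(q)=\sum_i\xi_i'g_i+O\big(e^{-T/C}\beta^2(E+\delta)\big),\qquad|\xi'_i|\le3.$$
By the claim, $\xi'_i$ equals $\tilde w_i$ up to this error and $O(\delta)$. Restrict to each basin and to their complement, and use (16). Since $C\beta^2e^{-T/C}\le\omega$, we obtain (14). ∎

### 1.4 Proof of Theorem 1 and Corollary 1

Estimate (14) is not a contraction, because a round may send much more mass to a poorly learned basin. We show that this can happen only a bounded number of times in a logarithmic window.

Put $\delta_*=C\delta/\omega$, with $C$ large enough that $\zeta\le2\omega E$ whenever $E>\delta_*$. A superscript $+$ denotes the next buffer in (2). By (13),
$$E^+\le\beta^3\max\{E,\delta_*\}.\tag{17}$$
Since $E_i^+\le(1-\varepsilon)E_i+\varepsilon\tilde E_i$, (14) also gives
$$e_i^+\le\frac{(1-\varepsilon)w_i+C\varepsilon\beta^{-1/4}\tilde w_i}{(1-\varepsilon)w_i+\varepsilon\tilde w_i}\,e_i+\frac\zeta{w_i^+}\le e_i+\frac\zeta{w_i^+}.\tag{18}$$

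Consider at most $\ell_0=\lceil244m\varepsilon^{-1}\log\beta\rceil$ consecutive rounds, each beginning with $E>\delta_*$. Call a round a *burst at $i$* if
$$\tilde w_ie_i>\beta^{1/8}E.$$
Without a burst, (14) gives $\tilde E\le E/2$, so $E^+\le(1-\varepsilon/2)E$.

In a burst, $E\ge w_ie_i$ implies $\tilde w_i>\beta^{1/8}w_i$. By (13), $\tilde w_i\le2(\tilde w_i-w_i)\le C\beta^2E$. The definition of a burst and $e_i\le2$ then give
$$e_i>\beta^{-2},\qquad\tilde w_i\ge E.$$
So (18) yields $e_i^+\le C\beta^{-1/8}e_i+C\omega\le\beta^{-1/9}e_i$.

This improvement is not lost within the window. Let $E_b$ be the error at the first burst at $i$. For the rest of the window, partial refresh gives $w_i\ge\varepsilon(1-\varepsilon)^{\ell_0}E_b$, while (17) gives $\zeta\le2\omega\beta^{3\ell_0}E_b$. The additive terms in (18) therefore sum to at most
$$\omega\,e^{C\log^2\beta}\le\beta^{-3}.$$
After $k$ bursts at $i$, we have $e_i\le2\beta^{-k/9}+\beta^{-3}$. Another burst requires $e_i>\beta^{-2}$, so there are at most $20$ bursts per basin.

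Over $\ell\le\ell_0$ such rounds, $E$ is thus multiplied by at most
$$\beta^{60m}(1-\varepsilon/2)^{\ell-20m}\le\beta^{61m}e^{-\varepsilon\ell/2}.$$
For a full window, this is at most $e^{-\varepsilon\ell_0/4}$. Concatenate windows, starting after the last round before $n$ with $E\le\delta_*$, or at round zero if there is none. With (17), this gives
$$E(q_n)\le\beta^{61m}\big(e^{-\varepsilon n/4}E(q_0)+\beta^3\delta_*\big).$$
Since $\delta_*=e^{-\beta H_0+o(\beta)}$, this and (13) prove Theorem 1. ∎

For Corollary 1, apply Lemma 3, with no added drift and $p_i=f_i$, to the last $\tau\theta_1$ units of Langevin time. With (10), it gives $E(q_0)\le C\omega$. Now sum (4), using an exponent strictly between $H'$ and $H$. ∎

### 1.5 Proof of Theorem 2

Write $\lambda=\lambda_1$, and take $\varphi\ne0$ with $L^*\varphi=-\lambda\varphi$. Apply Lemma 3 to $\varphi$, with no added drift and $p_i=f_i$. Since $\int\varphi=0$ and $\lambda\tau\theta_1\to0$, we can normalize $\varphi$ so that
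$$\varphi=f_2-f_1+O(\omega).$$
The projection
$$\Pi y=y-\varphi\,\frac{y(\Omega_2)}{\varphi(\Omega_2)}$$
is uniformly bounded on $L^1$, and $\Pi(f_2-f_1)=O(\omega)$. Decompose the buffer as
$$q=f+h,\qquad h=\Pi(q-\pi),\qquad f=\pi+s\varphi.$$
With $w=q(\Omega_2)$, we have $f(\Omega_2)=w$. Also $s=w+o(1)$, because $\pi(\Omega_2)\to0$.

**The remainder is much smaller than $\lambda$.** During the $\lfloor\beta^2\rfloor$ rounds up to $n$, Theorem 1 makes $E$ exponentially small and keeps $w$ within $o(1)$ of $w_n$. So $e_1,e_2\le\omega$ in these rounds.

The difference $y_\theta=\rho_\theta-S_\theta f$ starts at zero and has mean zero. It solves (11) with
$$F=-Z^qh,\qquad Y=-\tau\lambda sS_\theta\varphi.$$
Lemma 1 gives $\|y_{\theta_1}\|\le C(\beta^2\|h\|+\lambda)$. The terminal value $y_0$ has three parts.

1. By Lemma 3 and (16), the propagated term $Q_{\theta_1}y_{\theta_1}$ is a multiple of $f_2-f_1$ up to $O(\omega\|y_{\theta_1}\|)$.
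2. By Lemma 1 and (8), the final-stage contribution of $F$ is $O(\beta^{-1/4}\|h\|)$.
3. By (16), the final-stage contribution of $Y$ is an $O(\lambda)$ multiple of $f_2-f_1$ up to $O(\omega\lambda)$.

Since $h^+=(1-\varepsilon)h+\varepsilon\Pi y_0$,
$$\|h^+\|\le(1-\varepsilon/2)\|h\|+C\omega\lambda.$$
As $\lambda\ge e^{-C\beta}$, iteration gives $\|h\|\le C\omega\lambda$ at round $n$.

**The change in weight.** At that round, the entire contribution of $F$ to $y_0$ is $O(\beta^2\|h\|)=o(\lambda)$. Put $A_i(\theta)=(Q_\theta S_\theta f_i)(\Omega_2)$. Then
$$w^+-w=\varepsilon y_0(\Omega_2)=-\varepsilon\tau\lambda w\Big(\int_0^1(A_2-A_1)\,d\theta+o(1)\Big).$$
Propagating (15) to $\theta=0$ and using (13) gives $(1-w)A_1+wA_2=w+o(1)$, uniformly in $\theta$. Hence
$$A_2-A_1=\frac{A_2-w}{1-w}+o(1).$$
Since $0\le A_2\le1$, it remains to show that $A_2\to1$ uniformly on $[0,d']$ for each $d'<d$.

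Let $\mathcal N=\{x:|x-z_2|_\infty<d/2\}$. For $\theta\le d'$, both $(S_\theta f_1)(\mathcal N)$ and $(S_\theta f_2)(\mathcal N^c)$ are exponentially small. By (8), $Z^qf_2$ is therefore exponentially small in $L^1(\mathcal N^c)$. The same holds on $\mathcal N$, because
$$wZ^qf_2=Z^q\big(q(\Omega_1)f_1+wf_2-q\big)-q(\Omega_1)Z^qf_1.$$
Lemma 1 gives $Q_\theta S_\theta f_2=f_2+o(1)$. Thus $\int_0^1A_2\,d\theta\ge d-o(1)$, which proves (5). ∎

### 1.6 Proof of Theorem 3

**Part (i).** For $q=\pi$, the sampler has the interpolant marginals. The Markov kernel $Q^\pi_{t\to1}S_t$ therefore preserves $\pi$, and Jensen's inequality gives $\|K\|_{L^2(\pi)}\le\tau$. Let $h$ be a normalized eigenfunction of $\mathcal A$ with eigenvalue $\lambda_1$. Then
$$h=J^nh+\varepsilon\lambda_1\sum_{k<n}J^kKh.$$
If the sum of operator norms is finite, then $J^nh\to0$. Taking norms proves (i).

**Part (ii).** We use Bochner's formula along heat flow, a calculation due to Klartag and Putterman [15] in the log-concave setting. Put
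$$p_s=e^{s\Delta}\pi,\qquad B_sg=\frac{e^{s\Delta}(\pi g)}{p_s},\qquad \mathcal A_sg=-p_s^{-1}\nabla\cdot(p_s\nabla g).$$
Let $\langle\cdot,\cdot\rangle_s$ and $|\cdot|_s$ refer to $L^2(p_s)$. On the second half of the schedule, $s=\gamma^2/2$ and $c\,dt=2|ds|$. The sampler reverses heat flow there, so
$$K=2\int_0^{\tau/2}B_s^*B_s\,ds.$$

The function $B_sg$ solves $\partial_sB_sg=(\Delta+2\nabla\log p_s\cdot\nabla)B_sg$. Integration by parts gives, for functions $f,g$ and vector fields $V$,
$$\frac d{ds}\langle B_sf,B_sg\rangle_s=-2\langle\nabla B_sf,\nabla B_sg\rangle_s,\tag{19}$$
$$\big|p_s^{-1}\nabla\cdot(p_sV)\big|_s^2=\int\Big(\sum_{i,j}\partial_iV_j\,\partial_jV_i-V\cdot(\nabla^2\log p_s)V\Big)p_s.\tag{20}$$

Lift $\pi$ periodically to $\mathbb R^D$. Then $\nabla^2\log p_s=\Sigma/(4s^2)-I/(2s)$, where $\Sigma$ is the posterior covariance of the unnoised point. The covariance bounds in Methods yield
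$$-\nabla^2\log p_s\preceq\frac{\Lambda}{1+2s\Lambda}I,\qquad\nabla^2\log p_s\preceq2\Lambda I\quad\text{for }s\le s_1=\frac1{4\Lambda}.\tag{21}$$
The first bound holds for all $s$. Note that $s_1\le\tau/2$.

*Upper bounds.* With $V=B_s\nabla h$, we have $B_s\mathcal Ah=-p_s^{-1}\nabla\cdot(p_sV)$. By (19), both $|V|_s^2$ and $2\int|\nabla V|_s^2\,ds$ are at most $|\nabla h|_0^2$. Integrating (20) and using (21) gives
$$\langle\mathcal Ah,K\mathcal Ah\rangle_0\le\big(1+\log(1+\tau\Lambda)\big)|\nabla h|_0^2.\tag{22}$$
The left side is the quadratic form of $K\mathcal A$ in the Dirichlet inner product. This operator is therefore bounded and self-adjoint. The form is also at most $\tau|\mathcal Ah|_0^2$.

*Lower bound.* Write $g_s=B_sg$. Differentiating its equation and using (20) gives, for $s\le s_1$,
$$\frac d{ds}|\nabla g_s|_s^2=-2|\mathcal A_sg_s|_s^2+2\langle\nabla g_s,(\nabla^2\log p_s)\nabla g_s\rangle_s\le-2|\mathcal A_sg_s|_s^2+4\Lambda|\nabla g_s|_s^2.$$
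Thus $\int_0^{s_1}|\mathcal A_sg_s|_s^2\,ds\le\frac e2|\nabla g|_0^2$. Integrating (19) and averaging over its upper endpoint gives
$$\langle f,g\rangle_0=\int_0^{s_1}\Big\langle B_sf,\ \frac{g_s}{s_1}+2\Big(1-\frac s{s_1}\Big)\mathcal A_sg_s\Big\rangle_s\,ds.$$
By Cauchy–Schwarz,
$$\langle f,g\rangle_0^2\le\tfrac12\langle f,Kf\rangle_0\big(2\sqrt\Lambda\,|g|_0+\sqrt{2e}\,|\nabla g|_0\big)^2\le5\langle f,Kf\rangle_0\,\langle g,(\mathcal A+\Lambda)g\rangle_0.$$
Choosing $g=(\mathcal A+\Lambda)^{-1}f$ shows that $K\succeq\frac15(\mathcal A+\Lambda)^{-1}$.

In the Dirichlet inner product we now have
$$\tfrac15\mathcal A(\mathcal A+\Lambda)^{-1}\preceq K\mathcal A\preceq\tau\mathcal A.$$
Together with (22), the min–max principle gives (7). Under the stated condition on $\varepsilon$, $J$ is nonnegative and self-adjoint, with largest spectral value $1-\varepsilon\mu_1$. This gives the norm of $J^n$. ∎
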